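# Subharmonic Controls in Indefinite Ergodic Linear-Quadratic Problems for Periodic Mean-Field Systems: A Sharp Bound on the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ergodic linear-quadratic control of a mean-field stochastic differential equation in $\mathbb R^n$ with bounded deterministic $\tau$-periodic coefficients. We assume stabilizability but impose no sign condition on the weights. Let $V_k$ be the optimal value over stabilizing affine feedbacks of period $k\tau$. We first show that $V_k$ equals either $V_1$ or $-\infty$. We then prove that, if $V_1$ is finite, the integers $k$ with $V_k=-\infty$ are the denominators of the fractions in at most $\lfloor n/2\rfloor$ open subintervals of $(0,1)$. Every such set occurs, even with a scalar control and a single rank-one mean-field term. Hence every nonempty finite divisor-closed set equals $\{k:V_k>-\infty\}$ for some system, and we determine the least dimension of such a system. Finally, examples show that this dimension can be of order $K$ for subsets of $\{1,\dots,K\}$. They also show that the implication "$V_k=V_l=-\infty\Rightarrow V_{k+l}=-\infty$", which holds for $n\le3$, fails for $n=4$.

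## 1. Introduction

Stochastic linear-quadratic (LQ) problems with indefinite weights have been studied intensively since Chen, Li and Zhou [5] in 1998. On a finite horizon, Sun, Li and Yong [11] proved in 2016 that uniform convexity of the cost is equivalent to strongly regular solvability of the Riccati equation. For the ergodic cost with constant coefficients, Mei, Wei and Yong [9] gave sufficient conditions for finiteness and solvability in 2021. For mean-field systems, the basic device is the splitting of the state into its mean and its fluctuation, as in Yong [16] in 2013.

Periodic coefficients have mostly been treated with definite weights. Sun and Yong [12] obtained periodic Riccati solutions and a turnpike property in 2024. In 2025, Wu and Zhang [13] solved the ergodic mean-field problem with $\tau$-periodic coefficients in the class of $\tau$-periodic feedbacks. Random periodic coefficients were treated in 2026 by Wu and Zhang [14], who name the indefinite case as future work, and by Lin and Touzi [8].

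Without definiteness, it is no longer clear that the control should have the same period as the system. For deterministic systems, the possible benefit of oscillating controls is the subject of the $\pi$-test of Bittanti, Fronza and Guardabassi [2]. The frequency theorem of Yakubovich [15] concerns positivity of a periodic quadratic functional at all frequencies at once. Recently, Fenucci [6] characterized positivity over one period in the calculus of variations, and showed that a Riccati criterion is necessary in dimension one but not in dimension two. These results do not say which patterns of finite and infinite values can occur along the periods $\tau,2\tau,3\tau,\dots$.

We answer this question in the setting of [13]. We keep its boundedness and stabilizability assumptions and drop definiteness altogether. The control weights may be singular or indefinite, and the noise may be controlled and degenerate. Call $k$ *good* if the value $V_k$ over $k\tau$-periodic stabilizing feedbacks is finite, and *bad* otherwise. Theorem 4.4 shows that $V_k=V_1$ for all good $k$. It also shows that, when $V_1$ is finite, the possible sets of bad integers in dimension $n$ are exactly

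$$\{k:\ j/k\in\mathcal I_1\cup\dots\cup\mathcal I_d\ \text{ for some } j\in\mathbb Z\},\qquad 0\le d\le\lfloor n/2\rfloor,$$

where the $\mathcal I_i$ are open subintervals of $(0,1)$.

Thus the restriction to period $\tau$ in [13] loses nothing against multiple periods if $n=1$, whatever the weights. If $n\ge2$, the same cannot be inferred from any finite number of periods. Odd dimensions add no new pattern, while every even dimension does. The effect is due to the mean field: it disappears when the mean-field coefficients vanish, provided that some admissible $\tau$-periodic control leaves a nonvanishing variance (Proposition 4.6).

Several tools are classical. The frequency decomposition is that of Bott [4]. The determinant sign that excludes odd dimensions is the parity relation of Poincaré and Hill; see Bolotin and Treschev [3]. The set of denominators of an interval, with $0$ added, is a proportionally modular semigroup in the sense of Rosales et al. [10]. The main difficulty is that the mean drives the noise, while the Riccati equation for the fluctuation may have no solution. We handle this with a periodic stochastic variant of Heymann's lemma [7] and with chattering feedbacks. To our knowledge, the classification and the resulting dimension bounds are new.

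Section 2 formulates the problem and reduces it to the first two moments. Section 3 computes the long time cost of the fluctuation. Section 4 proves the classification, and Section 5 gives examples and explicit lower bounds.

## 2. Notation and Problem Formulation

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F$. Let $L^2_{\mathbb F}$ be the space of progressively measurable processes with $\|w\|^2=\mathbb E\int_0^\infty|w_t|^2dt<\infty$.

We write $\mathbb S^n$ for the symmetric matrices, $M^\dagger$ for the pseudo-inverse, and $\mathscr B_T$ for the essentially bounded measurable $T$-periodic functions on $\mathbb R$. The average of a periodic function $\varphi$ over a period is $\operatorname{av}[\varphi]$. Time arguments are often omitted.

The state equation is

$$
\begin{aligned}
dX={}&(AX+\bar A\,\mathbb EX+Bu+\bar B\,\mathbb Eu+b)\,dt\\
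&+(CX+\bar C\,\mathbb EX+Du+\bar D\,\mathbb Eu+\sigma)\,dW,\qquad X_0=x\in\mathbb R^n,
\end{aligned}
$$

where $u$ takes values in $\mathbb R^m$. The cost is $\mathcal E(x,u)=\liminf_{T\to\infty}\frac1T\mathbb E\int_0^TF\,dt$, with

$$
\begin{aligned}
F={}&\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle+2\langle q,X\rangle+2\langle\rho,u\rangle\\
&+\langle\bar Q\,\mathbb EX,\mathbb EX\rangle+2\langle\bar S\,\mathbb EX,\mathbb Eu\rangle+\langle\bar R\,\mathbb Eu,\mathbb Eu\rangle
\end{aligned}
$$

and $Q,\bar Q,R,\bar R$ symmetric. A hat denotes a sum, as in $\hat A=A+\bar A$ and $\hat\Theta=\Theta+\bar\Theta$. We put

$$f(z,w)=\langle Qz,z\rangle+2\langle Sz,w\rangle+\langle Rw,w\rangle,$$

define $\hat f$ likewise from $\hat Q,\hat S,\hat R$, and set $\hat F(y,u)=\hat f(y,u)+2\langle q,y\rangle+2\langle\rho,u\rangle$.

A function $\Theta\in\mathscr B_T$ is a *$T$-periodic stabilizer* of $[A,C;B,D]$ if $\mathbb E|\Phi_t|^2$ decays exponentially, where

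$$d\Phi=(A+B\Theta)\Phi\,dt+(C+D\Theta)\Phi\,dW,\qquad\Phi_0=I_n.$$

The set of these stabilizers is $\mathscr S_T[A,C;B,D]$. The assumptions of [13] are the following.

**(A1)** All coefficients belong to $\mathscr B_\tau$.

**(A2)** $R$, $\hat R$, $Q-S^\top R^{-1}S$ and $\hat Q-\hat S^\top\hat R^{-1}\hat S$ are uniformly positive definite.

**(A3)** $\mathscr S_\tau[A,C;B,D]$ and $\mathscr S_\tau[\hat A,0;\hat B,0]$ are nonempty.

*We assume (A1) and (A3) throughout, and we do not assume (A2).* For $k\in\mathbb N^+$ let

$$\mathbb U_k=\{(\Theta,\bar\Theta,v):\ \Theta\in\mathscr S_{k\tau}[A,C;B,D],\ \hat\Theta\in\mathscr S_{k\tau}[\hat A,0;\hat B,0],\ v\in\mathscr B_{k\tau}\}.$$

**Problem $(\mathrm P_k)$.** Minimize $\mathcal E(x,u)$ over the controls $u=\Theta X+\bar\Theta\,\mathbb EX+v$ with $(\Theta,\bar\Theta,v)\in\mathbb U_k$.

The problem solved in [13] is $(\mathrm P_1)$. Let $V_k$ be the infimum in $(\mathrm P_k)$, so that $V_k\le V_1<\infty$. The set of good integers is

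$$\mathcal G=\{k\in\mathbb N^+:V_k>-\infty\}.$$

For a feedback $\Theta$ and $M\in\mathbb S^n$, write

$$
\begin{aligned}
\mathcal L^\Theta M&=(A+B\Theta)M+M(A+B\Theta)^\top+(C+D\Theta)M(C+D\Theta)^\top,\\
Q^\Theta&=Q+S^\top\Theta+\Theta^\top S+\Theta^\top R\Theta .
\end{aligned}
$$

The solution of $\dot M=\mathcal L^\Theta M$ is $\mathbb E[\Phi_tM_0\Phi_t^\top]$, so this flow preserves positive semidefiniteness. By Floquet theory, $\Theta\in\mathscr B_{k\tau}$ is a stabilizer if and only if the monodromy of this flow has spectral radius less than one. This is also equivalent to $\int_0^\infty\mathbb E|\Phi_t|^2dt<\infty$. In particular, the stabilizers form an open set.

For $\Theta\in\mathscr S_{k\tau}[A,C;B,D]$ and an $\mathbb R^n$-valued $g\in\mathscr B_{k\tau}$, the equation

$$\dot\Sigma=\mathcal L^\Theta\Sigma+gg^\top\tag{2.1}$$

has a unique $k\tau$-periodic solution $\Sigma^\Theta\ge0$, which attracts all solutions. Define

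$$h_k(g)=\inf\big\{\operatorname{av}[\operatorname{tr}(Q^\Theta\Sigma^\Theta)]:\ \Theta\in\mathscr S_{k\tau}[A,C;B,D]\big\}.$$

Fix $\hat\Theta^\circ\in\mathscr S_\tau[\hat A,0;\hat B,0]$ and put $\mathcal A=\hat A+\hat B\hat\Theta^\circ$. For $v\in\mathscr B_{k\tau}$, let $y^v$ be the $k\tau$-periodic solution of $\dot y=\mathcal Ay+\hat Bv+b$, and set

$$u^v=\hat\Theta^\circ y^v+v,\qquad g^v=\hat Cy^v+\hat Du^v+\sigma .$$

**Proposition 2.1.** *The value $V_k$ does not depend on $x$, and*

$$V_k=\inf_{v\in\mathscr B_{k\tau}}\big\{\operatorname{av}[\hat F(y^v,u^v)]+h_k(g^v)\big\}.$$

*Proof.* Take $(\Theta,\bar\Theta,v')\in\mathbb U_k$. The pair $(\mathbb EX,\mathbb Eu)$ approaches a $k\tau$-periodic pair $(y,\hat\Theta y+v')$ exponentially. This pair equals $(y^v,u^v)$ for $v=(\hat\Theta-\hat\Theta^\circ)y+v'$.

The fluctuation $Z=X-\mathbb EX$ satisfies $u-\mathbb Eu=\Theta Z$. Since $\mathbb EZ=0$, Itô's formula shows that $\mathbb E[ZZ^\top]$ solves (2.1) with $\hat C\,\mathbb EX+\hat D\,\mathbb Eu+\sigma$ in place of $g$. Hence $\mathbb E[ZZ^\top]$ approaches the periodic solution $\Sigma^\Theta$ for $g=g^v$. Moreover,

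$$\mathbb EF=\hat F(\mathbb EX,\mathbb Eu)+\operatorname{tr}(Q^\Theta\,\mathbb E[ZZ^\top]).$$

The cost is therefore $\operatorname{av}[\hat F(y^v,u^v)+\operatorname{tr}(Q^\Theta\Sigma^\Theta)]$. Every pair $(v,\Theta)$ arises in this way, from the triple $(\Theta,\hat\Theta^\circ-\Theta,v)$. ∎

For a nonempty open interval $\mathcal I\subset(0,1)$, put

$$\operatorname{Den}(\mathcal I)=\{k\in\mathbb N^+:\ j/k\in\mathcal I\text{ for some }j\in\mathbb Z\}.$$

The fractions need not be in lowest terms.

**Lemma 2.2.** *The set $\operatorname{Den}(\mathcal I)$ is closed under addition and contains all large integers. There are rationals $\alpha<\beta$ in $\mathcal I$ with $\operatorname{Den}((\alpha,\beta))=\operatorname{Den}(\mathcal I)$.*

*Proof.* The fraction $(j+j')/(k+k')$ lies between $j/k$ and $j'/k'$, which gives closure under addition. An open subinterval of length $\ell$, with closure in $\mathcal I$, contains a fraction with denominator $k$ for every $k>1/\ell$. Enlarge it inside $\mathcal I$ so that it contains a fraction for each of the finitely many remaining $k\in\operatorname{Den}(\mathcal I)$. ∎

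If $\beta=a_1/a_2$ and $\beta-\alpha=a_3/a_2$ with positive integers $a_i$, then $k\in\operatorname{Den}(\mathcal I)$ is equivalent to $(a_1k\bmod a_2)\le a_3k$. This is the inequality studied in [10].

## 3. Long time cost of the fluctuation

We show that $h_k$ is a decreasing limit of quadratic forms whose coefficients have period $\tau$ and do not depend on $k$. Consider

$$dZ=(AZ+Bw)\,dt+(CZ+Dw)\,dW.\tag{3.1}$$

The argument depends on whether the following condition holds. Note that it does not involve the period.

**(C)** $\mathbb E\int_0^\infty f(Z,w)\,dt\ge0$ whenever $Z,w\in L^2_{\mathbb F}$ solve (3.1) with $Z_0=0$.

For a stabilizer $\Theta^\circ$, the substitution $w\mapsto\Theta^\circ Z+w$ replaces $(A,C,Q,S)$ by

$$(A+B\Theta^\circ,\ C+D\Theta^\circ,\ Q^{\Theta^\circ},\ S+R\Theta^\circ).$$

It makes $0$ a stabilizer and preserves (C). It also preserves $h_k$ if $\Theta^\circ$ is $k\tau$-periodic. We call this *normalizing at* $\Theta^\circ$.

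After normalization, the solution of (3.1) with $Z_t=x$ satisfies

$$\mathbb E\int_t^\infty|Z_s|^2ds\le K(|x|^2+\|w\|^2),\tag{3.2}$$

with $K$ independent of $t$. To see this, apply Itô's formula to $\langle\Lambda Z,Z\rangle$, where $\Lambda\ge0$ is the periodic solution of $\dot\Lambda+A^\top\Lambda+\Lambda A+C^\top\Lambda C+I_n=0$.

We use the following known result.

**Lemma 3.1** ([11, Section 4]). *Let the coefficients be bounded on $[0,T]$ and let $G\in\mathbb S^n$. Suppose that, for some $\varepsilon>0$, all solutions of (3.1) with $Z_0=0$ satisfy*

$$\mathbb E\Big[\int_0^Tf(Z,w)\,dt+\langle GZ_T,Z_T\rangle\Big]\ge\varepsilon\,\mathbb E\int_0^T|w|^2dt .$$

*Then the Riccati equation*

$$
\begin{aligned}
&\dot P+A^\top P+PA+C^\top PC+Q\\
&\quad-(B^\top P+D^\top PC+S)^\top(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S)=0
\end{aligned}\tag{3.3}
$$

*with $P_T=G$ has a unique solution on $[0,T]$ for which $R+D^\top PD$ is uniformly positive definite. The minimal cost from $(t,x)$ is $\langle P_tx,x\rangle$. It is attained by the feedback $-(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S)$.*

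**Proposition 3.2.** *Assume (C). There are continuous $\tau$-periodic $\mathbb S^n$-valued functions $P^\varepsilon$, $\varepsilon>0$, nondecreasing in $\varepsilon$, such that*

$$h_k(g)=\inf_{\varepsilon>0}\operatorname{av}[\langle P^\varepsilon g,g\rangle]\qquad\text{for all }k\in\mathbb N^+,\ g\in\mathscr B_{k\tau}.$$

*Proof.* Normalize at a $\tau$-periodic stabilizer. For $Z_t=x$ put

$$J^\varepsilon(t,x;w)=\mathbb E\int_t^\infty\big(f(Z,w)+\varepsilon|w|^2\big)ds .$$

We have $J^\varepsilon(t,x;0)=\langle G_tx,x\rangle$ with $G$ bounded and $\tau$-periodic. By (C) and (3.2),

$$J^\varepsilon(t,x;w)\ge\varepsilon\|w\|^2-K|x|\|w\|-K|x|^2.\tag{3.4}$$

On controls that vanish after time $T$, $J^\varepsilon$ is a finite horizon cost with terminal weight $G_T$. Lemma 3.1, with $R+\varepsilon I_m$ in place of $R$, gives a Riccati solution $P^{\varepsilon,T}$ and an optimal feedback $\Theta^{\varepsilon,T}$.

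As a value function, $P^{\varepsilon,T}$ is nonincreasing in $T$ and nondecreasing in $\varepsilon$. Uniqueness gives $P^{\varepsilon,T+\tau}_{t+\tau}=P^{\varepsilon,T}_t$. Fix $\varepsilon$. By (3.4) and comparison with $w=0$, the matrices $P^{\varepsilon,T}_t$ and the norms of the optimal controls for $|x|\le1$ are bounded uniformly in $t\le T$. Also,

$$R+\varepsilon I_m+D^\top P^{\varepsilon,T}D\ \ge\ R+\varepsilon I_m+D^\top P^{\varepsilon/2,T}D\ \ge\ \tfrac\varepsilon2I_m .$$

We may therefore let $T\to\infty$ in the integrated Riccati equation. The limit $P^\varepsilon$ is a $\tau$-periodic solution, and $R^\varepsilon:=R+\varepsilon I_m+D^\top P^\varepsilon D\ge\frac\varepsilon2I_m$.

The feedbacks $\Theta^{\varepsilon,T}$ converge boundedly almost everywhere to the feedback $\Theta^\varepsilon$ associated with $P^\varepsilon$. So the closed-loop second moments converge on bounded intervals. By (3.2) and Fatou's lemma, the closed-loop solutions for $\Theta^\varepsilon$ belong to $L^2_{\mathbb F}$. Hence $\Theta^\varepsilon$ is a $\tau$-periodic stabilizer.

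The Riccati equation gives, for all vectors $z$ and $w$,

$$
\begin{aligned}
&f(z,w)+\varepsilon|w|^2+\langle\dot P^\varepsilon z,z\rangle+2\langle P^\varepsilon z,Az+Bw\rangle+\langle P^\varepsilon(Cz+Dw),Cz+Dw\rangle\\
&\qquad=\langle R^\varepsilon(w-\Theta^\varepsilon z),w-\Theta^\varepsilon z\rangle .
\end{aligned}\tag{3.5}
$$

Let $\Theta$ be a $k\tau$-periodic stabilizer. Put $w=\Theta z$ in (3.5) and take the trace of the resulting matrix identity against $\Sigma^\Theta$. Since $\operatorname{tr}(P^\varepsilon\Sigma^\Theta)$ is periodic, (2.1) yields

$$\operatorname{av}\big[\operatorname{tr}\big((Q^\Theta+\varepsilon\Theta^\top\Theta)\Sigma^\Theta\big)\big]\ge\operatorname{av}[\langle P^\varepsilon g,g\rangle],$$

with equality for $\Theta=\Theta^\varepsilon$. The equality gives $h_k(g)\le\operatorname{av}[\langle P^\varepsilon g,g\rangle]$ for every $\varepsilon$. Letting $\varepsilon\downarrow0$ with $\Theta$ fixed gives the reverse bound. ∎

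When (C) fails, we will show that any nonzero $g$, however degenerate, allows an arbitrarily negative cost. We first find a feedback that carries the noise into all controlled directions. Let $\Gamma^\Theta(t,s)$ denote the transition matrix of $A+B\Theta$.

**Lemma 3.3.** *Let $0\ne g\in\mathscr B_\tau$. After normalizing at a suitable $\tau$-periodic stabilizer, the spaces $E_t=\operatorname{ran}\Sigma^0_t$ are nonzero and satisfy $\Gamma^0(t,s)E_s=E_t$. Moreover, for almost every $t$,*

$$C_tE_t\subset E_t,\qquad\operatorname{ran}B_t\subset E_t,\qquad\operatorname{ran}D_t\subset E_t .$$

*Proof.* Every solution $M$ of (2.1) satisfies, with $\Gamma=\Gamma^\Theta$ and $s\le t$,

$$M_t=\Gamma(t,s)M_s\Gamma(t,s)^\top+\int_s^t\Gamma(t,r)\big[(C+D\Theta)M(C+D\Theta)^\top+gg^\top\big]_r\Gamma(t,r)^\top dr .$$

If $M\ge0$, all terms are positive semidefinite, so the rank of $M_t$ is nondecreasing. For a $\tau$-periodic stabilizer $\Theta$, the spaces $E^\Theta_t=\operatorname{ran}\Sigma^\Theta_t$ therefore have constant positive dimension. The same formula gives

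$$\Gamma^\Theta(t,s)E^\Theta_s=E^\Theta_t,\qquad(C+D\Theta)_tE^\Theta_t\subset E^\Theta_t\quad\text{a.e.}\tag{3.6}$$

Normalize at a stabilizer for which this dimension is maximal. It remains to prove the inclusions for $B$ and $D$.

Let $M$ solve (2.1) with $\Theta=0$ and $M_0=0$. By comparison, $0\le M_t\le M_{t+\tau}\le\Sigma^0_t$, and $M_t-\Sigma^0_t\to0$. Put $E'_t=\operatorname{ran}M_t$ for $t\ge0$ and $E'_t=\{0\}$ for $t<0$. Then $E'_t\subset E'_{t+\tau}\subset E_t$. The rank of $M_t$ is nondecreasing, lower semicontinuous and eventually equal to $\dim E_t$. Hence

$$\{t:E'_t=E_t\}=(T,\infty)\quad\text{for some }T\ge0 .$$

For $t\le T$, the orthogonal projection $O_t$ onto $E_t\cap(E'_t)^\perp$ is nonzero and measurable in $t$.

Fix $\delta\in(0,\tau)$ and put $t_1=T+\delta$, $t_0=t_1-\tau$. Given a bounded measurable $\Lambda:(t_0,T]\to\mathbb R^{m\times n}$, define $\Delta\in\mathscr B_\tau$ by

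$$\Delta=\Lambda O\ \text{ on }(t_0,T],\qquad\Delta=0\ \text{ on }(T,t_1].$$

For $t\in[0,t_1]$, choose $j\ge0$ with $t+j\tau\in(t_0,t_1]$. Then $\Delta_t$ vanishes on $E'_{t+j\tau}\supset E'_t$, so $\Delta_tM_t=0$. Thus $M$ also solves (2.1) with $\Theta=\varepsilon\Delta$ on $[0,t_1]$.

For small $|\varepsilon|$, the feedback $\varepsilon\Delta$ is a stabilizer, and comparison gives $M_{t_1}\le\Sigma^{\varepsilon\Delta}_{t_1}$. So $E_{t_1}\subset E^{\varepsilon\Delta}_{t_1}$, and maximality forces equality. By periodicity and (3.6),

$$\Gamma^{\varepsilon\Delta}(t_1,t_0)E_{t_0}=E_{t_1}.$$

Differentiating at $\varepsilon=0$, we find that

$$\int_{t_0}^T\Gamma^0(t_1,s)B_s\Lambda_sO_s\Gamma^0(s,t_0)\,ds$$

maps $E_{t_0}$ into $E_{t_1}$. Take for $\Lambda$ a matrix unit $\Lambda^\circ$ times the indicator of an arbitrary interval. It follows that $B_s\Lambda^\circ O_sE_s\subset E_s$ for almost every $s\in(t_0,T)$. Since $O_sE_s\ne\{0\}$, the spaces $\Lambda^\circ O_sE_s$ together span $\mathbb R^m$. Letting $\delta\downarrow0$ and using periodicity, we obtain $\operatorname{ran}B\subset E$ almost everywhere.

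Variation of constants now gives $\Gamma^{\varepsilon\Delta}(t,t_1)E_{t_1}=E_t$. Hence $E^{\varepsilon\Delta}_t=E_t$ for all $t$. By (3.6), both $C$ and $C+\varepsilon D\Delta$ preserve $E$, so $D\Lambda OE\subset E$ almost everywhere on $(t_0,T)$. As before, this gives $\operatorname{ran}D\subset E$ almost everywhere. ∎

**Proposition 3.4.** *If (C) fails, then $h_k(g)=-\infty$ for every $k$ and every nonzero $g\in\mathscr B_{k\tau}$.*

*Proof.* Replacing $\tau$ by $k\tau$, we may take $k=1$. Normalize as in Lemma 3.3.

Let $\Upsilon_0$ be the orthogonal projection onto $E_0^\perp$, and put $\Upsilon_t=\Upsilon_0\Gamma^0(0,t)$ and $\tilde C=\Upsilon C\Upsilon^\dagger$. Then $\ker\Upsilon_t=E_t$, the function $\tilde C$ is locally bounded, and

$$\dot\Upsilon=-\Upsilon A,\qquad\Upsilon B=\Upsilon D=0,\qquad\Upsilon C=\tilde C\Upsilon.\tag{3.7}$$

*Step 1: periodic moments with negative cost.* By (3.2) and density, (C) is violated by a bounded $w$ that vanishes for large $t$. The corresponding state satisfies $d(\Upsilon Z)=\tilde C\Upsilon Z\,dW$ and $Z_0=0$, so $Z_t\in E_t$. Extend $(Z,w)$ by zero to negative times and put

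$$\Xi^*_t=\sum_{j\in\mathbb Z}\mathbb E\left[\binom{Z}{w}\binom{Z}{w}^{\!\top}\right]_{t+j\tau},\qquad\Xi^s=\begin{pmatrix}\Sigma^0&0\\0&0\end{pmatrix}+s\,\Xi^*\quad(s\ge0).$$

The series converges because $\mathbb E|Z_t|^2$ decays exponentially. The function $\Xi^s$ is bounded, $\tau$-periodic and positive semidefinite. Its upper left block $\Sigma^s$ is continuous and has range $E$. Taking the Schur complement, write

$$\Xi^s=\binom{I_n}{\Theta^s}\Sigma^s\binom{I_n}{\Theta^s}^{\!\top}+\begin{pmatrix}0&0\\0&H^s\end{pmatrix},\qquad H^s\ge0,$$

where $\Theta^s$ is the lower left block of $\Xi^s$ times $(\Sigma^s)^\dagger$. Both $\Theta^s$ and $H^s$ are bounded, and they vanish at $s=0$. Define

$$\mathcal K^sM=\mathcal L^{\Theta^s}M+\frac{\operatorname{tr}M}{\operatorname{tr}\Sigma^s}\,DH^sD^\top .$$

The second moment equation of (3.1) and the expected cost are linear in the joint second moments of $(Z,w)$. Summing over the shifts therefore gives

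$$\dot\Sigma^s=\mathcal K^s\Sigma^s+gg^\top,\tag{3.8}$$

$$\operatorname{av}\big[\operatorname{tr}(Q^{\Theta^s}\Sigma^s)+\operatorname{tr}(RH^s)\big]=\operatorname{av}[\operatorname{tr}(Q\Sigma^0)]+s\kappa,\tag{3.9}$$

where $\kappa=\frac1\tau\mathbb E\int_0^\infty f(Z,w)\,dt<0$.

*Step 2: stability for arbitrarily large $s$.* The monodromy $\mathcal T^s$ of $\dot M=\mathcal K^sM$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones [1, Chapter 1], its spectral radius $\varrho$ is an eigenvalue with an eigenvector $M_0\ge0$.

Suppose first that $\operatorname{ran}M_0\subset E_0$. Then $M_0\le c\Sigma^s_0$ for some $c>0$. By (3.8), $\mathcal T^s\Sigma^s_0\le\Sigma^s_0$. Hence $\varrho^jM_0\le c\Sigma^s_0$ for all $j$, and $\varrho\le1$.

Otherwise $\Upsilon_0M_0\Upsilon_0\ne0$. By (3.7), any solution of $\dot M=\mathcal K^sM$ satisfies

$$\tfrac{d}{dt}(\Upsilon M\Upsilon^\top)=\tilde C(\Upsilon M\Upsilon^\top)\tilde C^\top,$$

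and this equation does not involve $s$. Since $\Upsilon_{j\tau}^\dagger\Upsilon_{j\tau}=\Upsilon_0$, it follows that

$$\varrho^j\,\Upsilon_0M_0\Upsilon_0=\Upsilon_0\big[(\mathcal T^0)^jM_0\big]\Upsilon_0\to0 .$$

So $\varrho<1$ in this case.

In both cases $\varrho\le1$, with equality only if $\det(\mathrm{Id}-\mathcal T^s)=0$. Let $O^\perp_t$ be the orthogonal projection onto $E_t^\perp$. The formula $(\Sigma^s)^\dagger=(\Sigma^s+O^\perp)^{-1}-O^\perp$ shows that $\mathcal K^s$ is analytic in $s$ near $[0,\infty)$, uniformly in $t$. The determinant is thus analytic in $s$, and it is nonzero at $s=0$. Hence $\varrho<1$ for arbitrarily large $s$.

*Step 3: chattering.* Fix such an $s$. Divide $[0,\tau)$ into $j$ equal intervals, and divide each of these into $2mn$ equal pieces. On these pieces let $\Delta^j\in\mathscr B_\tau$ run, in a fixed order, through the functions

$$\pm\sqrt{mn/\operatorname{tr}\Sigma^s}\ (H^s)^{1/2}e_ie_l^\top,\qquad1\le i\le m,\ 1\le l\le n .$$

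As $j\to\infty$, we have weak-$*$ convergence in $L^\infty(0,\tau)$:

$$\Delta^j\rightharpoonup0,\qquad\Delta^jM(\Delta^j)^\top\rightharpoonup\frac{\operatorname{tr}M}{\operatorname{tr}\Sigma^s}H^s\quad\text{for every bounded }M .$$

Thus $\mathcal L^{\Theta^s+\Delta^j}\rightharpoonup\mathcal K^s$. By the Arzelà–Ascoli theorem and uniqueness for linear equations, the transition operators converge uniformly on $[0,\tau]$.

Consequently $\Theta^s+\Delta^j$ is a stabilizer for large $j$. By (3.8), its periodic covariance converges uniformly to $\Sigma^s$, and so its cost converges to (3.9). Since $s$ can be arbitrarily large and $\kappa<0$, we get $h_1(g)=-\infty$. ∎

**Corollary 3.5.** *There is a sequence $P^{(1)}\ge P^{(2)}\ge\cdots$ of continuous $\tau$-periodic $\mathbb S^n$-valued functions such that*

$$h_k(g)=\inf_N\operatorname{av}[\langle P^{(N)}g,g\rangle]\qquad\text{for all }k\in\mathbb N^+,\ g\in\mathscr B_{k\tau}.$$

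*Proof.* If (C) holds, take $P^{(N)}=P^\varepsilon$ with $\varepsilon=1/N$. Otherwise take $P^{(N)}=-NI_n$, and note that $h_k(0)=0$. ∎

## 4. Ergodic control problem with a multiple period

Proposition 2.1 and Corollary 3.5 give

$$V_k=\inf_N\inf_{v\in\mathscr B_{k\tau}}\mathcal J_N(v),\qquad\mathcal J_N(v)=\operatorname{av}\big[\hat F(y^v,u^v)+\langle P^{(N)}g^v,g^v\rangle\big].\tag{4.1}$$

The quadratic part of $\mathcal J_N$ is $\mathfrak q_N(v)=\operatorname{av}[\varphi_N(y,v)]$. Here $y$ is the periodic solution of

$$\dot y=\mathcal Ay+\hat Bv,\tag{4.2}$$

and, with $u=\hat\Theta^\circ y+v$,

$$\varphi_N(y,v)=\hat f(y,u)+\langle P^{(N)}(\hat Cy+\hat Du),\hat Cy+\hat Du\rangle .$$

The forms $\varphi_N$ are nonincreasing in $N$.

Consider first an arbitrary form

$$\varphi(y,v)=y^*\mathcal Qy+2\operatorname{Re}(v^*\mathcal Sy)+v^*\mathcal Rv$$

with real coefficients in $\mathscr B_\tau$ and symmetric $\mathcal Q,\mathcal R$. The monodromy $\Psi$ of $\mathcal A$ has spectral radius less than one. So for $\theta\in\mathbb R$ and $v\in L^2(0,\tau;\mathbb C^m)$, equation (4.2) has a unique solution with $y_\tau=e^{2\pi i\theta}y_0$. Define a self-adjoint operator $\mathcal H(\theta)$ by

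$$\langle\mathcal H(\theta)v,v\rangle=\int_0^\tau\varphi(y,v)\,dt .$$

The map $v\mapsto y$ is compact and norm continuous in $\theta$. Hence $\mathcal H(\theta)$ is norm continuous, and it differs from multiplication by $\mathcal R$ by a compact operator. By complex conjugation, $\mathcal H(\theta)\ge0$ if and only if $\mathcal H(1-\theta)\ge0$. We write $\mathcal H_N$ for the operator associated with $\varphi_N$.

**Proposition 4.1.** *If $\mathcal H_N(j/k)\ge0$ for all $N$ and all integers $j$, then $V_k=V_1$. Otherwise $V_k=-\infty$.*

*Proof.* By density and complexification, $\mathfrak q_N\ge0$ on $\mathscr B_{k\tau}$ if and only if the same holds for complex $k\tau$-periodic $L^2$ functions. Such a function splits as $v=\sum_{j=0}^{k-1}v^j$ with $v^j_{t+\tau}=e^{2\pi ij/k}v^j_t$, and $y$ splits accordingly. The cross terms average to zero because the coefficients have period $\tau$. This gives Bott's decomposition

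$$\mathfrak q_N(v)=\frac1\tau\sum_{j=0}^{k-1}\langle\mathcal H_N(j/k)v^j,v^j\rangle .$$

If some $\mathcal H_N(j/k)$ is not nonnegative, then $\mathfrak q_N(v)<0$ for some $v\in\mathscr B_{k\tau}$. Scaling $v$ in (4.1) gives $V_k=-\infty$.

Otherwise every $\mathcal J_N$ is convex on $\mathscr B_{k\tau}$. It is also invariant under the shift by $\tau$. Replacing $v$ by $\frac1k\sum_{l=0}^{k-1}v_{\cdot+l\tau}\in\mathscr B_\tau$ therefore does not increase $\mathcal J_N$, and $V_k=V_1$. ∎

The next proposition is the source of the bound on the dimension.

**Proposition 4.2.** *Let $\varphi$ be as above, and let*

$$0=\alpha_1<\beta_1<\alpha_2<\beta_2<\dots<\alpha_d<\beta_d\le\tfrac12 .$$

*If every $\mathcal H(\alpha_i)$ is nonnegative and no $\mathcal H(\beta_i)$ is nonnegative, then $n\ge2d$.*

*Proof.* Test $\mathcal H(0)\ge0$ on $e^{ijt}v_t$ and let $j\to\infty$. The compact part disappears in the limit, so $\mathcal R\ge0$ almost everywhere.

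Add $\varepsilon|v|^2$ to $\varphi$, with $\varepsilon>0$ small. Then $\mathcal R\ge\varepsilon I_m$. The continuous function $\lambda(\theta)=\min\operatorname{spec}\mathcal H(\theta)$ is now positive at each $\alpha_i$ and negative at each $\beta_i$. It therefore has at least $2d-1$ distinct zeros in $(0,\frac12)$. At each zero, $\mathcal H(\theta)$ has a nontrivial kernel, because it is a compact perturbation of an invertible operator.

Integration by parts gives $\mathcal H(\theta)v=\mathcal Rv+\mathcal Sy+\hat B^\top p$, where $p$ is the unique solution of

$$\dot p=-\mathcal A^\top p-\mathcal Qy-\mathcal S^\top v,\qquad p_\tau=e^{2\pi i\theta}p_0 .$$

Substituting $v=-\mathcal R^{-1}(\mathcal Sy+\hat B^\top p)$ into this equation and (4.2) gives a real linear system for $(y,p)$. Let $\mathcal M\in\mathbb R^{2n\times2n}$ be its monodromy. Under the boundary conditions above, $v=0$ forces $y=p=0$. Hence

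$$\ker\mathcal H(\theta)\ne\{0\}\iff e^{2\pi i\theta}\text{ is an eigenvalue of }\mathcal M.\tag{4.3}$$

Counting complex conjugates, $\mathcal M$ has at least $2(2d-1)$ distinct nonreal eigenvalues. So $n\ge2d-1$.

Suppose that $n=2d-1$. Then $\mathcal M$ has no real eigenvalue, and so $\det(I_{2n}-\mathcal M)>0$. Consider the forms $(1-s)\varphi+s|v|^2$ for $0\le s\le1$, with monodromies $\mathcal M^s$. Along this path, both the control weight and the operator at $\theta=0$ stay uniformly positive. By (4.3), the continuous function $\det(I_{2n}-\mathcal M^s)$ never vanishes, so it stays positive.

At $s=1$ the system is $\dot y=\mathcal Ay-\hat B\hat B^\top p$, $\dot p=-\mathcal A^\top p$. Therefore

$$\det(I_{2n}-\mathcal M^1)=\det(I_n-\Psi)\det(I_n-\Psi^{-\top})=(-1)^n\frac{\det(I_n-\Psi)^2}{\det\Psi}.$$

This is negative, since $n$ is odd and $\det\Psi>0$ by Liouville's formula. The contradiction shows that $n\ge2d$. ∎

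We next show that the bound is attained.

**Proposition 4.3.** *Let $\mathcal I_1,\dots,\mathcal I_d\subset(0,1)$ be nonempty open intervals, with $0\le2d\le n$. There are a positive definite diagonal matrix $Q$ and a vector $c\in\mathbb R^n$ with the following property. Let $Ax=(x_2,\dots,x_n,0)^\top$ and $B=e_n$, and consider*

$$
\begin{aligned}
dX&=(AX+Bu+b)\,dt+\sigma\,dW,\\
F&=\langle QX,X\rangle+u^2-\langle c,\mathbb EX\rangle^2+2\langle q,X\rangle+2\rho u .
\end{aligned}\tag{4.4}
$$

*For all $b,\sigma,q,\rho\in\mathscr B_\tau$, we have $\mathbb N^+\setminus\mathcal G=\bigcup_i\operatorname{Den}(\mathcal I_i)$. Moreover, one $\tau$-periodic feedback is optimal for $(\mathrm P_k)$ for every $k\in\mathcal G$.*

*Proof.* After merging overlapping intervals, we may assume that they are disjoint. Choose $[\alpha_i,\beta_i]\subset\mathcal I_i$ as in Lemma 2.2. Put $\nu=2\pi/\tau$ and

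$$\chi(s)=(1+s)^{n-2d}\prod_{i=1}^d(s-\nu^2\alpha_i^2)(s-\nu^2\beta_i^2)=s^n+\sum_{l=0}^{n-1}\chi_ls^l .$$

For $0\le l\le n-1$, set

$$c_{l+1}=L\binom{n-1}{l},\qquad Q_{l+1,l+1}=\chi_l+L^2\binom{n-1}{l},$$

with $L$ so large that $Q>0$. The pair $(A,B)$ is controllable, so (A3) holds.

Here $g^v=\sigma$ for all $v$. Let $P$ be the stabilizing solution of $A^\top P+PA-PBB^\top P+Q=0$. Completing the square shows that $h_k(\sigma)=\operatorname{av}[\langle P\sigma,\sigma\rangle]$, and that this value is attained by $\Theta=-B^\top P$.

It remains to minimize $\operatorname{av}[\hat F(y^v,u^v)]$. A $k\tau$-periodic solution of $\dot y=Ay+Bu$ has the form $y=(\xi,\xi',\dots,\xi^{(n-1)})$, $u=\xi^{(n)}$. For such a solution, $\langle c,y\rangle=L(1+\frac d{dt})^{n-1}\xi$. Write $\xi=\sum_j\xi_je^{i\nu jt/k}$. By Parseval's identity, the quadratic part of the cost is

$$\operatorname{av}\big[\langle Qy,y\rangle+u^2-\langle c,y\rangle^2\big]=\sum_{j\in\mathbb Z}\chi(\nu^2j^2/k^2)\,|\xi_j|^2.\tag{4.5}$$

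If $k\in\operatorname{Den}(\mathcal I_i)$, then some $j/k$ lies in $(\alpha_i,\beta_i)$. The corresponding coefficient in (4.5) is negative, and $V_k=-\infty$.

For any other $k$, no $|j|/k$ lies in any $[\alpha_i,\beta_i]$. All coefficients in (4.5) are then positive, and they grow like $j^{2n}$. So the cost is coercive in $v\in L^2$, and $V_k$ is finite. This includes $k=1$.

For $k=1$, the first-order condition expresses the minimizer $v$ through bounded coefficients and the continuous state and costate. Hence $v\in\mathscr B_\tau$, and $V_1$ is attained. By Proposition 4.1, the same feedback is optimal for every good $k$. ∎

We can now state the main result.

**Theorem 4.4.** *Fix $\tau>0$ and $n\ge1$.*

*(i) For every system satisfying (A1) and (A3), and every $k$, either $V_k=V_1$ or $V_k=-\infty$.*

*(ii) If such a system has state dimension $n$ and $V_1>-\infty$, then*

$$\{k:V_k=-\infty\}=\operatorname{Den}(\mathcal I_1)\cup\dots\cup\operatorname{Den}(\mathcal I_d)\tag{4.6}$$

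*for some open intervals $\mathcal I_i\subset(0,1)$, with $0\le d\le\lfloor n/2\rfloor$.*

*(iii) Every set of the form (4.6) with $d\le\lfloor n/2\rfloor$ arises from a system (4.4) of state dimension $n$ for which $(\mathrm P_1)$ has an optimal control.*

*Proof.* Parts (i) and (iii) are Propositions 4.1 and 4.3. For (ii), let

$$\mathcal N=\{\theta\in[0,\tfrac12]:\ \mathcal H_N(\theta)\text{ is not nonnegative for some }N\}.$$

This set is relatively open, and $0\notin\mathcal N$ because $V_1>-\infty$. By Proposition 4.1 and the symmetry $\theta\mapsto1-\theta$, an integer $k$ is bad if and only if $\mathcal N$ contains a fraction $j/k$.

Suppose that $\mathcal N$ has at least $d$ components. Then there are points $0=\alpha_1<\beta_1<\dots<\alpha_d<\beta_d\le\frac12$ with $\alpha_i\notin\mathcal N$ and $\beta_i\in\mathcal N$. Since $\varphi_N$ is nonincreasing in $N$, there is a single $N$ for which no $\mathcal H_N(\beta_i)$ is nonnegative. Proposition 4.2 gives $2d\le n$.

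So $\mathcal N$ has at most $\lfloor n/2\rfloor$ components. Each is an open interval or has the form $(\alpha,\frac12]$. A component of the second kind yields the same denominators as $(\alpha,1-\alpha)$. This proves (4.6). ∎

Let $\mathcal D\subset\mathbb N^+$ be nonempty, finite and closed under taking divisors. The fractions $j/k$ with $k\in\mathcal D$ cut $(0,1)$ into finitely many open intervals, which we call *gaps*. If $k\notin\mathcal D$, then $1/k$ lies in a gap. So there is a least number $\gamma(\mathcal D)$ of gaps whose sets $\operatorname{Den}$ cover $\mathbb N^+\setminus\mathcal D$.

**Corollary 4.5.** *Consider systems satisfying (A1) and (A3).*

*(i) The set $\mathcal G$ is empty, or equal to $\mathbb N^+$, or finite and divisor-closed.*

*(ii) A nonempty finite divisor-closed set $\mathcal D$ equals $\mathcal G$ for some system of state dimension $n$ if and only if $n\ge2\gamma(\mathcal D)$.*

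*(iii) If $n=1$, then $V_k=V_1$ for all $k$.*

*(iv) If $n\le3$, then $V_k=V_l=-\infty$ implies $V_{k+l}=-\infty$.*

*Proof.* If $V_1=-\infty$, then all $V_k=-\infty$. Otherwise (i), (iii) and (iv) follow from Theorem 4.4 and Lemma 2.2. For (ii), note that $\operatorname{Den}(\mathcal I)$ is disjoint from $\mathcal D$ exactly when $\mathcal I$ lies in a gap. So $\gamma(\mathcal D)$ is the least $d$ for which $\mathbb N^+\setminus\mathcal D$ has the form (4.6). ∎

In (4.4) the noise $\sigma$ is arbitrary. The next result shows that the mean-field term cannot then be dispensed with.

**Proposition 4.6.** *Assume (A1) and (A3), and let $\bar A,\bar B,\bar C,\bar D,\bar Q,\bar S,\bar R$ vanish. Suppose that, for some control in $\mathbb U_1$, the variance of $X_t$ does not tend to zero. Then $V_k=V_1$ for all $k$.*

*Proof.* We may assume that $V_1>-\infty$. By the proof of Proposition 2.1, $g^v\ne0$ for some $v\in\mathscr B_\tau$. So (C) holds, by Proposition 3.4.

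Let $\Theta^\circ$ be the stabilizer used for normalization in Proposition 3.2. Given $v\in\mathscr B_{k\tau}$, let $y$ be the periodic solution of (4.2) and let $u=\hat\Theta^\circ y+v$. Put $z=y$ and $w=u-\Theta^\circ y$ in (3.5), and average. Since the mean-field coefficients vanish, the third and fourth terms add up to $\frac d{dt}\langle P^\varepsilon y,y\rangle$. For $N'\ge N$ we obtain

$$\mathfrak q_N(v)\ge\mathfrak q_{N'}(v)\ge-\frac1{N'}\operatorname{av}[|u-\Theta^\circ y|^2].$$

Letting $N'\to\infty$ gives $\mathfrak q_N\ge0$ on $\mathscr B_{k\tau}$. The proof of Proposition 4.1 now yields $V_k=V_1$. ∎

**Remark 4.7.** Suppose that $f$ and $\hat f$ are nonnegative, as they are under (A2). Then (C) holds and $P^{(N)}\ge0$, so $V_k=V_1$ for all $k$.

By contrast, take (4.4) with $d\ge1$. The second Riccati equation of [13] reads

$$\dot\Pi+\hat Q+A^\top\Pi+\Pi A-\Pi BB^\top\Pi=0 .$$

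It has no symmetric $\tau$-periodic solution, since such a solution would make (4.5) equal to $\operatorname{av}[|u+B^\top\Pi y|^2]\ge0$ for every $k$. Yet $(\mathrm P_1)$ is solvable for all $b,\sigma,q,\rho$. So for $n\ge2$, periodic Riccati solutions cannot characterize solvability of $(\mathrm P_1)$. This parallels the observation of [6] in the calculus of variations.

## 5. Examples

**Example 5.1 (the sign condition is sharp).** Let $\tau=2\pi$, $n=m=2$, $0<\omega<1$ and $0<\varepsilon<\min(\omega,1-\omega)$. For any $\sigma\in\mathscr B_\tau$, consider

$$dX=\left[\begin{pmatrix}0&-\omega\\\omega&0\end{pmatrix}X+u\right]dt+\sigma\,dW,\qquad F=|u|^2+|X|^2-(1+\varepsilon^2)|\mathbb EX|^2 .$$

All the assumptions of [13] hold, except that $\hat Q=-\varepsilon^2I_2$. The fluctuation cost is finite and does not depend on the mean. Identify $\mathbb R^2$ with $\mathbb C$. A periodic mean $y=\sum_jy_je^{ijt/k}$ has cost

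$$\sum_j\big((j/k-\omega)^2-\varepsilon^2\big)|y_j|^2 .$$

(The same rotating quadratic form is used in [6, Section 3.3.1].) Hence the bad set is $\operatorname{Den}((\omega-\varepsilon,\omega+\varepsilon))$. For $\omega=\frac12$, we get $V_1>-\infty=V_2$, however small $\varepsilon$ is.

**Example 5.2 (no finite test).** For every $K\ge1$, we have $\operatorname{Den}((0,1/K))=\{k:k>K\}$. Proposition 4.3 gives a system with $n=2$ and $m=1$ in which one $\tau$-periodic feedback is optimal for $(\mathrm P_1),\dots,(\mathrm P_K)$, while $V_k=-\infty$ for every $k>K$.

**Example 5.3 (the addition law fails in dimension four).** Let $\tau=2\pi/5$ and consider

$$dX^1=X^2dt,\quad dX^2=X^3dt,\quad dX^3=X^4dt,\quad dX^4=u\,dt+(2+\cos5t)\,dW,$$

$$F=u^2+240(X^1)^2+11(X^2)^2+281(X^3)^2+7(X^4)^2-(17\,\mathbb EX^2-5\,\mathbb EX^4)^2 .$$

Formula (4.5) holds with $\nu=5$ and

$$
\begin{aligned}
\chi(s)&=s^4+7s^3+281s^2+11s+240-s(17+5s)^2\\
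&=(s-2)(s-3)(s-5)(s-8).
\end{aligned}
$$

The argument $25j^2/k^2$ of $\chi$ behaves as follows.

- For $k=1$ and $k=5$, it is a perfect square, so $\chi$ is positive there.
- For even $k$, it takes the value $25/4\in(5,8)$.
- For $k=3$ and $k=7$, it takes the values $25/9$ and $100/49$, both in $(2,3)$.
- For $k\ge9$, it takes a value in $(5,8)$, because $(\sqrt8-\sqrt5)/5>1/9$.

Hence $\mathcal G=\{1,5\}$. In particular $V_2=V_3=-\infty<V_5$. By Corollary 4.5(iv), this is impossible for $n\le3$.

**Example 5.4 (a linear lower bound on the dimension).** For $d\ge1$, let

$$\mathcal D_d=\{1,2,\dots,2d\}\cup\{k\le4d:\ k\text{ odd}\}.$$

This set is divisor-closed. We claim that $\gamma(\mathcal D_d)=d$. By Corollary 4.5, *the least state dimension in which $\mathcal G=\mathcal D_d$ occurs is then exactly $2d$.*

The $d$ even numbers in $(2d,4d]$ lie outside $\mathcal D_d$. Suppose that one gap contains fractions $j/k$ and $j'/k'$ for two distinct such numbers $k,k'$. Both fractions are in lowest terms, because all proper divisors of $k$ and $k'$ belong to $\mathcal D_d$. They are therefore distinct, and the gap contains two consecutive terms of the Farey sequence of order $4d$.

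The denominators of these two terms lie outside $\mathcal D_d$, so both are even. But consecutive Farey fractions have coprime denominators. This contradiction gives $\gamma(\mathcal D_d)\ge d$.

Conversely, take the interval $(0,\frac1{4d-1})$ and the intervals $(\frac1{k+1},\frac1{k-1})$ for even $k$ with $2d<k<4d$. These $d$ intervals lie in $(0,\frac1{2d})$, where every fraction with denominator at most $4d$ has numerator one. So they are gaps, and their denominators cover $\mathbb N^+\setminus\mathcal D_d$. This proves the claim.

Thus, for $K\ge4$, some subset of $\{1,\dots,K\}$ requires dimension $2\lfloor K/4\rfloor$. This order of growth is the largest possible. Indeed, let $\mathcal D\subset\{1,\dots,K\}$ be nonempty and divisor-closed. The leftmost gap covers every $k>K$. For each odd $l\le K$, one further gap covers the least number $2^al\notin\mathcal D$, together with all its multiples. Hence $\gamma(\mathcal D)\le\lceil K/2\rceil+1$, and dimension $K+3$ always suffices.
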